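\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm,algpseudocode}
\usepackage[margin=2.5cm]{geometry}
\usepackage{parskip}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arccosh}{arccosh}

\title{\textbf{Optimal Element-wise Convergence Rates for\\ Dominant Eigenvectors of Normal Matrices}}
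\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how far the element-wise convergence rates of subspace iteration can be improved by any method that multiplies by the matrix, in exact arithmetic and high dimension. Let $A$ be real symmetric or complex normal, with $m$ dominant eigenvalues close to fixed numbers $\mu_i$, where $|\mu_1|>\dots>|\mu_m|>1$, and all other eigenvalues of modulus at most $1$. Zhao showed that the component of the $j$-th Ritz vector along another dominant eigenvector $v_i$ generically decays geometrically in the number $k$ of steps. We prove that the best possible decay is $e^{-c_ik^2}$, and we determine the exact trade-off between the constants $c_i$ and the rate $e^{-rk}$ at which the vector approaches $v_j$. The answer is a convex region of pairs $(r,c)$, described by Green functions. Strictly inside the region, $k$ matrix--vector products suffice, provided that no dominant component of the starting vector is exponentially small. Outside it, every adaptive randomized algorithm with $k$ rounds of $b=e^{o(k)}$ products fails with probability tending to $1$ on a suitable random matrix of dimension $O(k^3b)$. For example, for real matrices with $(\mu_1,\mu_2)=(5/3,5/4)$, the Rayleigh--Ritz rate $0.48^k$ of the entry $(1,2)$ can be replaced by $e^{-ck^2}$ for every $c$ below $2\log2\log3/\log5=0.946\ldots$, and for no $c$ above it. Over $\C$, an exponentially small departure from normality rules out faster than geometric decay of this entry in the Schur basis.
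\end{abstract}

\section{Introduction}

Subspace iteration approximates the $m$ dominant eigenvectors of a matrix by repeatedly multiplying an $n\times m$ block, and the Rayleigh--Ritz procedure extracts individual eigenvectors from that block \cite{golub,parlett,saad}. Let $\F=\R$ or $\C$, and let
\[
A=V\Lambda V^*,\qquad \Lambda=\diag(\lambda_1,\dots,\lambda_n)\in\F^{n\times n},\qquad V=[v_1,\dots,v_n]\in\F^{n\times n},\quad V^*V=I.
\]
Zhao \cite[Theorems 4.1 and 5.1]{zhao} found the rate of every entry of the Ritz vectors in the basis $V$. If $|\lambda_1|>\dots>|\lambda_n|>0$ and the starting block is generic, then after $k$ steps the $j$-th unit Ritz vector $z$ satisfies
\begin{equation}\label{eq:zhao}
\tan\angle(z,v_j)=\Theta\left(\left|\frac{\lambda_{m+1}}{\lambda_j}\right|^k\right),\qquad
|v_i^*z|=\Theta\left(\left|\frac{\lambda_{m+1}^2}{\lambda_i\lambda_j}\right|^k\right),\quad i\in[m]\setminus\{j\}.
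\end{equation}
The entries in the second formula measure how well the dominant eigenvectors are separated from one another. They are exponentially smaller than the error of the vector. How small can they be made with the same number of multiplications?

A simple observation suggests that there is much room. The Ritz values satisfy $|\theta_i-\lambda_i|=O(|\lambda_{m+1}/\lambda_i|^{2k})$. One further multiplication by $A-\theta_iI$ therefore shrinks $v_i^*z$ by an exponentially small factor, and this can be repeated. Spending a fixed fraction of all products in this way should give an exponent of order $k^2$. The problem is to find the best constant, and to exclude further gains from wide blocks, adaptivity or randomization. We allow every method of the following form, which we call a \emph{$(k,b)$-algorithm}.

\begin{algorithm}[H]
\caption{A general $(k,b)$-algorithm}
\begin{algorithmic}[1]
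\Require products with $A\in\F^{n\times n}$, a random seed
\For{$s=1,\dots,k$}
\State choose $X_s\in\F^{n\times b}$ as a measurable function of the seed and $AX_1,\dots,AX_{s-1}$
\State compute $AX_s$
\EndFor
\State return a unit vector $z\in\F^n$, a measurable function of the seed and $AX_1,\dots,AX_k$
\end{algorithmic}
\end{algorithm}

Arithmetic is exact, and there are no separate products with $A^*$. The vector in \eqref{eq:zhao} is the output of a $(k+1,m)$-algorithm. Since $n$ products determine $A$, we ask for rates that do not depend on $n$.

Throughout, we fix $m\ge2$, an index $j\in[m]$, and $\mu_1,\dots,\mu_m\in\F$ with $|\mu_1|>\dots>|\mu_m|>\mu_{m+1}:=1$. Put
\[
\cI=[m]\setminus\{j\},\quad K=\{t\in\F:|t|\le1\},\quad \|p\|_K=\max_K|p|,\quad h(t)=\arccosh|t|,\quad h_i=h(\mu_i),
\]
and $\delta_0=\frac14\min_{i\in[m]}(|\mu_i|-|\mu_{i+1}|)$. For $0<\delta\le\delta_0$, let $\cA_n(\delta)$ be the set of matrices $A=V\Lambda V^*$ as above with $|\lambda_i-\mu_i|\le\delta$ for $i\le m$ and $\lambda_i\in K$ for $i>m$.

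\begin{definition}
Let $r\ge0$ and $c=(c_i)_{i\in\cI}\ge0$. A unit vector $z$ is \emph{$(r,c)$-accurate} at step $k$ if
\[
\tan\angle(z,v_j)\le e^{-rk}\qquad\text{and}\qquad |v_i^*z|\le e^{-c_ik^2}\quad\forall i\in\cI.
\]
\end{definition}

\begin{definition}\label{def:region}
A nonzero $\psi\in\F[t]$ and an integer $d\ge1$ \emph{witness} $(r,c)\in\R\times\R^{\cI}$ if
\[
\deg\psi\le d,\qquad |\psi(\mu_j)|\ge e^{rd}\|\psi\|_K,\qquad 2h_i\ord_{\mu_i}\psi\ge c_id\quad\forall i\in\cI,
\]
where $\ord$ is the multiplicity of a zero. Let $\cR_0$ be the set of pairs that have a witness, and let $\cR$ be the set of nonnegative points in its closure.
\end{definition}

At the vector level, the theory is well developed. Chebyshev filters and the Lanczos method improve the first rate in \eqref{eq:zhao} for symmetric matrices \cite{parlett,saad}; see \cite{angle} for recent Krylov bounds. Lower bounds for arbitrary matrix--vector algorithms go back to Nemirovsky \cite{nemirovsky} for linear equations. For randomized algorithms they are known for principal components \cite{simchowitz}, low-rank approximation \cite{bakshi}, linear systems \cite{derezinski} and spectral densities of normal matrices \cite{musco}. These results bound a global error, and so they do not limit the size of a single entry.

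At the element level, besides \cite{zhao}, upper bounds for subspace iteration in the $\ell_{2\to\infty}$ norm of the standard basis are given in \cite{charisopoulos}. The rates in both papers are geometric. We know of no earlier bound of the form $e^{-ck^2}$ for the entries in \eqref{eq:zhao}, in either direction.

We prove the following results.
\begin{itemize}
\item For each $\varepsilon\in(0,1)$, every pair in $(1-\varepsilon)\cR$ is attained on $\cA_n(\delta)$, for small $\delta$ and large $k$, with $k$ single products. The dominant components of the starting vector must not be exponentially small (Theorem~\ref{thm:upper}).
\item No pair outside $\cR$ is attained by any $(k,b)$-algorithm with $b=e^{o(k)}$, once $k$ is large and $n\ge m+(k+1)^2(kb+2)$ (Theorem~\ref{thm:lower}). This is the main result. It shows that both the exponent $k^2$ and its constant are optimal.
\item For complex matrices that are exponentially close to normal, the entry $(1,2)$ in the Schur basis cannot decay faster than geometrically in high dimension (Theorem~\ref{thm:nonnormal}). Thus the triangular case \cite[Theorem 3.3]{zhao} admits no such improvement over $\C$.
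\item The region $\cR$ is given by inequalities between Green functions (Theorem~\ref{thm:region}). For positive dominant eigenvalues and entries $i<j$, it is an explicit simplex (Corollary~\ref{cor:simplex}).
\end{itemize}
The face $c=0$ of $\cR$ gives the familiar Chebyshev rate over $\R$ and the power method rate over $\C$. Our contribution concerns $c\ne0$.

Several ingredients come from earlier work. Using Ritz values as roots of a filter is the idea of exact shifts \cite{sorensen}, and Embree, Loe and Morgan \cite{embree} repeat outlying roots to stabilize polynomial preconditioners. The closest lower bound arguments are those of Chewi et al.\ \cite{chewi} and Bakshi and Narayanan \cite{bakshi}. From them we take the reduction of adaptive algorithms to block Krylov methods, which we reprove in the form needed here, and the use of spectra with few nodes of high multiplicity. The additional step is to locate the exact scale at which an algorithm remains uncertain about each dominant eigenvalue, and to turn this uncertainty into a count of the zeros of its filter.

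Section~\ref{sec:upper} gives the algorithm. Sections~\ref{sec:lower} and~\ref{sec:nonnormal} prove the lower bounds, Section~\ref{sec:region} computes $\cR$, and Section~\ref{sec:conclusion} concludes. Constants in $O(\cdot)$ never depend on $k$, $b$, $n$ or the algorithm.

\section{Rates that can be attained}\label{sec:upper}

In this section, we construct a method that reaches every point of $\cR$ up to a factor $1-\varepsilon$.

Let $T_l$ be the Chebyshev polynomial of degree $l$. For a unit vector $x$ and $k\ge2m$, put
\[
k'=\lfloor(k-1)/2\rfloor-m+1,\qquad f_a(s)=s^{a-1}T_{k'}(2s-1),\qquad Y=[f_1(A^*A)x,\dots,f_m(A^*A)x].
\]
We never form $Y$. Since $A$ is normal, $x^*(A^*A)^lx=\|A^lx\|_2^2$ and $x^*(A^*A)^lAx=(A^lx)^*A^{l+1}x$. As $\deg(f_af_{a'})\le k-1$, the matrices $Y^*Y$ and $Y^*AY$ can be computed from $x,Ax,\dots,A^kx$.

\begin{algorithm}[H]
\caption{Filtering with repeated Ritz values}\label{alg:filter}
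\begin{algorithmic}[1]
\Require products with $A$, a unit vector $x$, integers $k,m,j$, numbers $\alpha_i>0$ for $i\in\cI$
\State compute $Ax,\dots,A^kx$, and from them $Y^*Y$ and $Y^*AY$
\State let $\theta_1,\dots,\theta_m$ be the eigenvalues of $(Y^*Y)^{-1}Y^*AY$, by decreasing modulus
\State minimize $\|p\|_K$ over $p\in\F[t]$ with $\deg p\le k$, $p(\theta_j)=1$ and $\ord_{\theta_i}p\ge\alpha_ik$ for $i\in\cI$
\State return $z=p(A)x/\|p(A)x\|_2$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $\varepsilon\in(0,1)$ and $(r,c)\in(1-\varepsilon)\cR$. There are $\alpha_i,\delta,\kappa>0$ and $k_0$ with the following property. If $k\ge k_0$, $n>m$, $A\in\cA_n(\delta)$ and $\min_{i\in[m]}|v_i^*x|\ge e^{-\kappa k}$, then Algorithm~\ref{alg:filter} returns a vector that is $(r,c)$-accurate at step $k$.
\end{theorem}

\begin{corollary}
In Theorem~\ref{thm:upper}, let $x$ be uniformly distributed on the unit sphere and $m<n\le e^{\kappa k}$. The resulting $(k,1)$-algorithm is $(r,c)$-accurate with probability at least $1-me^{-\kappa k/2}$.
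\end{corollary}
\begin{proof}
For each $i$ and $s>0$ we have $\Pr(|v_i^*x|<s)\le s\sqrt n$.
\end{proof}

The products do not depend on $j$, so the same $k$ products serve all $m$ eigenvectors. The $m$ outputs are not orthogonalized against each other. The remainder of the section proves Theorem~\ref{thm:upper}.

\subsection{Accuracy of the eigenvalues}

\begin{lemma}\label{lem:ritz}
There is $C=C(\mu)$ such that the following holds. Let $A\in\cA_n(\delta_0)$ and $\sigma=\min_{i\in[m]}|v_i^*x|>0$. If $C\sigma^{-2}e^{-2kh(\lambda_m)}\le\delta_0/2$, then $Y$ has full column rank and
\[
|\theta_i-\lambda_i|\le C\sigma^{-2}e^{-2kh(\lambda_i)}\qquad\forall i\in[m].
\]
\end{lemma}
\begin{proof}
This is proved in Appendix~\ref{app:ritz}.
\end{proof}

For $\F=\R$ the $\theta_i$ are Ritz values of a symmetric matrix, so they are real.

\subsection{Choice of the parameters}

If $(\psi_1,d_1)$ and $(\psi_2,d_2)$ witness two pairs, then $\psi_1^{ad_2}\psi_2^{a'd_1}$, with $d=(a+a')d_1d_2$, witnesses their convex combination with weights proportional to $a$ and $a'$. Hence $\overline{\cR_0}$ is convex. For large $a$, the polynomial $t^a\prod_{i\in\cI}(t-\mu_i)$ witnesses a pair with all coordinates positive. It follows that some $(r',c')\in\cR_0$ exceeds $(r,c)$ strictly in every coordinate.

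Let $(\psi,d)$ witness $(r',c')$, and write $\psi=\psi_0\prod_{i\in\cI}(t-\mu_i)^{d_i}$ with $d_i=\ord_{\mu_i}\psi$. Choose $r''$, $\alpha_i$ and then $\beta$ so that
\[
r<r''<r',\qquad \frac{c_i}{2h_i}<\alpha_i<\frac{d_i}{d},\qquad 0<\beta<\frac{h_m}3,\qquad \alpha_i(2h_i-\beta)>c_i.
\]
Take $\delta$ and $\kappa<r''-r$ small and $k$ large. Lemma~\ref{lem:ritz} gives
\begin{equation}\label{eq:theta}
|\theta_i-\lambda_i|\le e^{-(2h_i-\beta)k}\qquad\forall i\in[m].
\end{equation}
By continuity, $\psi_\theta=\psi_0\prod_{i\in\cI}(t-\theta_i)^{d_i}$ satisfies $|\psi_\theta(\theta_j)|\ge e^{r''d}\|\psi_\theta\|_K$. The polynomial $(\psi_\theta/\psi_\theta(\theta_j))^{\lfloor k/d\rfloor}$ is feasible in line~3. Hence a minimizer $p$ exists, and
\begin{equation}\label{eq:pK}
\|p\|_K\le e^{-r''(k-d)}\le1.
\end{equation}

\subsection{Completion of the proof}

Let $f\in\F[t]$ have degree at most $k$. We use the classical inequalities
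\begin{equation}\label{eq:classical}
\|f'\|_K\le k^2\|f\|_K,\qquad |f(t)|\le e^{kh(t)}\|f\|_K\quad(t\in\F,\ |t|\ge1).
\end{equation}
For $\F=\R$ they are due to Markov and Chebyshev. For $\F=\C$ they follow from Bernstein's inequalities and $|t|\le e^{h(t)}$.

On the segment from $\theta_j$ to $\lambda_j$ we have $h\le h_j+\beta$. So \eqref{eq:theta}--\eqref{eq:classical} give
\[
|p(\lambda_j)-1|\le k^2e^{(h_j+\beta)k}e^{-(2h_j-\beta)k}\le1/2,
\]
and $|v_j^*p(A)x|\ge e^{-\kappa k}/2$. For $i\in\cI$, write $p=(t-\theta_i)^{\lceil\alpha_ik\rceil}p_i$. The distance from $\theta_i$ to $K$ is at least $\delta_0$, so $\|p_i\|_K\le e^{O(k)}$ and $|p_i(\lambda_i)|\le e^{O(k)}$. Therefore
\[
|v_i^*z|\le2e^{\kappa k}|p(\lambda_i)|\le e^{-\alpha_i(2h_i-\beta)k^2+O(k)}\le e^{-c_ik^2}.
\]
Finally, $\tan\angle(z,v_j)\le2e^{\kappa k}\bigl(\|p\|_K+\max_{i\in\cI}|p(\lambda_i)|\bigr)\le e^{-rk}$ for large $k$. \qed

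\section{Rates that cannot be attained I: normal matrices}\label{sec:lower}

In this section, we show that no algorithm leaves the region $\cR$.

\begin{theorem}\label{thm:lower}
Let $(r,c)\ge0$ with $(r,c)\notin\cR$, and let $0<\delta\le\delta_0$. There are $\kappa>0$ and $k_0$ with the following property. If
\[
k\ge k_0,\qquad b\le e^{\kappa k},\qquad n\ge m+(k+1)^2(kb+2),
\]
then there is a random matrix $A\in\cA_n(\delta)$ on which the output of every $(k,b)$-algorithm is $(r,c)$-accurate at step $k$ with probability at most $e^{-\kappa k}$.
\end{theorem}

By averaging, each algorithm succeeds with probability at most $e^{-\kappa k}$ on some fixed matrix in $\cA_n(\delta)$. The proof occupies the remainder of the section. A matrix is called \emph{Gaussian} if its entries, or their real and imaginary parts when $\F=\C$, are independent standard normal variables. We write $\|\cdot\|_*$ for the nuclear norm and $\tv$ for the total variation distance. Put $q=kb+1$.

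\subsection{Auxiliary lemmas}

For $B\in\F^{n\times n}$ and $G\in\F^{n\times q}$, let $\cM(B,G)$ be the collection of the matrices $\cM_{aa'}=(B^aG)^*B^{a'}G$ with $0\le a,a'\le k$. The first lemma is a version of the reduction in \cite{chewi}, in which the degree equals the number of rounds.

\begin{lemma}\label{lem:sim}
For every $(k,b)$-algorithm in dimension $n$, there is a measurable rule that computes $p_0,\dots,p_k\in\F^q$ from $\cM$ and an independent random seed $\xi$, with the following property for every $B\in\F^{n\times n}$. Let $V$ be Haar distributed and let $z$ be the output on $VBV^*$. If $G$ is Gaussian and $\cM=\cM(B,G)$, then $V^*z$ has the same law as
\[
\zeta=\sum_{a=0}^kB^aGp_a.
\]
\end{lemma}
\begin{proof}
This is proved in Appendix~\ref{app:sim}.
\end{proof}

Let $\cP$ be the real vector space of those linear combinations of $\bar t^at^{a'}$, $0\le a,a'\le k$, that are real-valued on $\F$. We regard them as functions on $\F$. Its dimension $D$ is at most $(k+1)^2$.

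\begin{lemma}\label{lem:nodes}
There are $t_1,\dots,t_D\in K$ and $\ell_1,\dots,\ell_D\in\cP$ with $\ell_s(t_{s'})=1$ for $s=s'$ and $0$ otherwise, $\|\ell_s\|_K\le1$, and
\begin{equation}\label{eq:interp}
\bar t^at^{a'}=\sum_{s=1}^D\bar t_s^{\,a}t_s^{a'}\ell_s(t)\qquad(t\in\F,\ 0\le a,a'\le k).
\end{equation}
Moreover, for $i\in[m]$ and $\tau\in[0,1]$,
\begin{equation}\label{eq:radial}
|\ell_s(\mu_i)|\le e^{2kh_i},\qquad |\ell_s((1-\tau)\mu_i)-\ell_s(\mu_i)|\le4k^2\tau e^{2kh_i}.
\end{equation}
\end{lemma}
\begin{proof}
A basis $F_1,\dots,F_D$ of $\cP$ is linearly independent on $K$. Choose Fekete points, that is, points $t_s\in K$ that maximize $|\det(F_l(t_s))|$. By Cramer's rule, their Lagrange functions $\ell_s$ are bounded by $1$ on $K$. Interpolating the real and imaginary parts of $\bar t^at^{a'}$ gives \eqref{eq:interp}.

The function $\rho\mapsto\ell_s(\rho\mu_i/|\mu_i|)$ is a real polynomial of degree at most $2k$, bounded by $1$ on $[-1,1]$. By Chebyshev's inequality it is bounded by $e^{2kh_i}$ on $[-|\mu_i|,|\mu_i|]$. Markov's inequality on this interval gives the second bound.
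\end{proof}

Put $N=q+1$ if $\F=\R$ and $N=q$ if $\F=\C$.

\begin{lemma}\label{lem:wishart}
Let $G_0\in\F^{N\times q}$ be Gaussian and $S=G_0^*G_0$. Then $\Pr(S\succeq E)=e^{-\tr E/2}$ for $E\succeq0$. For all Hermitian $E,E'\in\F^{q\times q}$,
\[
\tv(S+E,S+E')\le\tfrac12\|E-E'\|_*.
\]
\end{lemma}
\begin{proof}
For this $N$, the determinant in the Wishart density has exponent zero. So the density of $S$ is proportional to $e^{-\tr S/2}$ on the positive definite cone. For $E\succeq0$, a translation gives the first claim, and shows that $S+E$ has the law of $S$ conditioned on $S\succeq E$. Thus $\tv(S+E,S)\le\tr E/2$. In general, split $E-E'=E_+-E_-$ into its positive and negative parts, and compare both laws with that of $S+E+E_-=S+E'+E_+$.
\end{proof}

\subsection{Construction of the random matrix}

Since $(r,c)\notin\overline{\cR_0}$, we can fix $\varepsilon>0$ with
\begin{equation}\label{eq:outside}
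\bigl(r-3\varepsilon,\,(c_i-3\varepsilon)_{i\in\cI}\bigr)\notin\cR_0.
\end{equation}
Put
\[
\kappa=\varepsilon/3,\qquad \eta=e^{-\varepsilon k},\qquad \delta_i=\eta e^{-2kh_i}\quad(i\in\cI).
\]
Let $\lambda_j=\mu_j$. For $i\in\cI$, let $\lambda_i=(1-\tau_i)\mu_i$, where the $\tau_i$ are independent and uniform on $[0,\delta_i]$. The other diagonal entries of $\Lambda$ are $N$ copies of each node $t_s$, followed by $n-m-DN\ge0$ zeros. Let $A=V\Lambda V^*$ with an independent Haar matrix $V$. For large $k$ we have $A\in\cA_n(\delta)$.

Fix an algorithm and apply Lemma~\ref{lem:sim} with $B=\Lambda$. Write $p(t)=\sum_at^ap_a$, and let $y_l$ be the $l$-th row of $G$. Then
\[
\zeta(l)=y_l\,p(\lambda_l),\qquad l\in[n].
\]
Accuracy depends only on $V^*z$, so it suffices to study $\zeta$. Let $G_s\in\F^{N\times q}$ be the block of rows that belongs to the node $t_s$, and put $S_s=G_s^*G_s$. For $i\in\cI$, we generate the Gaussian row $y_i$ as
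\[
y_i=y_i^0+\delta_iy_i^1,
\]
where $y_i^0/\sqrt{1-\delta_i^2}$ and $y_i^1$ are independent Gaussian rows.

\subsection{The data reveal almost nothing about $\tau_i$ and $y_i^1$}

Let $\cM^0$ be obtained from $\cM=\cM(\Lambda,G)$ by replacing $(\lambda_i,y_i)$ with $(\mu_i,y_i^0)$ for all $i\in\cI$. Let $\Xi$ consist of $\xi$, all $\tau_i,y_i^0,y_i^1$, and the other rows of $G$ outside the blocks $G_s$. By \eqref{eq:interp},
\begin{equation}\label{eq:moments}
\cM_{aa'}=\sum_{s=1}^D\bar t_s^{\,a}t_s^{a'}(S_s+E_s),\qquad E_s=\sum_l\ell_s(\lambda_l)\,y_l^*y_l,
\end{equation}
where $l$ runs over the rows outside the blocks. The same formula holds for $\cM^0$ with matrices $E_s^0$. Both $E_s$ and $E_s^0$ are functions of $\Xi$. By \eqref{eq:radial} and $\delta_ie^{2kh_i}=\eta$,
\[
\|E_s-E_s^0\|_*\le\eta\sum_{i\in\cI}\Bigl(4k^2\|y_i\|_2^2+\|y_i^1\|_2\bigl(\|y_i\|_2+\|y_i^0\|_2\bigr)\Bigr).
\]
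The expectation of the right-hand side is at most $12mk^2q\eta$. The $S_s$ are independent of each other and of $\Xi$. Conditioning on $\Xi$ and applying Lemma~\ref{lem:wishart} to each $s$ gives
\begin{equation}\label{eq:tv}
\tv\bigl((\Xi,\cM),(\Xi,\cM^0)\bigr)\le6mDk^2q\eta.
\end{equation}

Define the scalar polynomial
\[
\phi(t)=\frac{p(\mu_j)^*p(t)}{\|p(\mu_j)\|_2}\in\F[t],
\]
with $\phi=1$ if $p(\mu_j)=0$. It has degree at most $k$ and is a function of $(\cM,\xi)$.

\begin{lemma}\label{lem:good}
For large $k$, the following hold together with probability at least $1-e^{-\kappa k}$:
\begin{enumerate}
\item[(a)] $|y_ip(\lambda_i)|\ge\eta\delta_i\|p(\lambda_i)\|_2$ for all $i\in\cI$;
\item[(b)] every complex zero of $\phi$ is at distance at least $\eta\delta_i$ from $\lambda_i$, for all $i\in\cI$;
\item[(c)] $S_s\succeq\eta I$ for all $s$, and $\|y_j\|_2^2\le1/\eta$.
\end{enumerate}
\end{lemma}
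\begin{proof}
Events (a) and (b) are determined by $(\Xi,\cM)$. At the cost \eqref{eq:tv}, we may therefore compute $p$ and $\phi$ from $(\cM^0,\xi)$. They are then independent of all $\tau_i$ and $y_i^1$.

Given everything except $y_i^1$, the real part of $y_ip(\lambda_i)$ is normal with standard deviation $\delta_i\|p(\lambda_i)\|_2$. So (a) fails for this $i$ with probability at most $\eta$. The point $\lambda_i$ is uniform on a segment of length at least $\delta_i$, and each zero of $\phi$ excludes a part of length at most $2\eta\delta_i$. So (b) fails for this $i$ with probability at most $2k\eta$.

By Lemma~\ref{lem:wishart} and Markov's inequality, (c) fails with probability at most $Dq\eta/2+2q\eta$. The total is $O(k^4q\eta)=O(k^5e^{-2\kappa k})$.
\end{proof}

From now on, assume that (a)--(c) hold and that $\zeta$ is $(r,c)$-accurate. We derive a contradiction for large $k$.

\subsection{The size of $\phi$ on $K$}

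Since $r\ge0$, we have $|\zeta(j)|^2\ge1/2$. Hence $p(\mu_j)\ne0$, and by (c),
\begin{equation}\label{eq:phij}
|\phi(\mu_j)|^2=\|p(\mu_j)\|_2^2\ge\eta|\zeta(j)|^2\ge\eta/2.
\end{equation}
The function $\|p(t)\|_2^2$ belongs to $\cP$. For $t\in K$, Lemma~\ref{lem:nodes} and (c) give
\begin{equation}\label{eq:norming}
\|p(t)\|_2^2\le\sum_s\|p(t_s)\|_2^2\le\frac1\eta\sum_sp(t_s)^*S_sp(t_s)\le\frac1\eta\sum_{l>m}|y_lp(\lambda_l)|^2.
\end{equation}
The last sum is at most $e^{-2rk}|\zeta(j)|^2$. Using $|\phi(t)|\le\|p(t)\|_2$ and \eqref{eq:phij}, we obtain
\begin{equation}\label{eq:growth}
|\phi(\mu_j)|\ge e^{(r-\varepsilon)k}\|\phi\|_K.
\end{equation}

\subsection{The zeros of $\phi$ near $\mu_i$}

Choose $\varrho>0$, depending only on $\mu$ and $\varepsilon$, so that the discs $U_i=\{t\in\C:|t-\mu_i|<\varrho\}$, $i\in\cI$, are disjoint and
\begin{equation}\label{eq:move}
e^{-\varepsilon}\le\frac{|s-t|}{|s-\mu_i|}\le e^{\varepsilon}\qquad(s\in K\cup\{\mu_j\},\ t\in U_i).
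\end{equation}
Let $d_i$ be the number of zeros of $\phi$ in $U_i$, with multiplicity. By (a), \eqref{eq:phij} and accuracy,
\begin{equation}\label{eq:small}
\frac{|\phi(\lambda_i)|}{|\phi(\mu_j)|}\le\frac{|\zeta(i)|}{\eta\delta_i\sqrt{\eta/2}}\le e^{-c_ik^2+O(k)}.
\end{equation}
The left-hand side is the product, over the zeros $t$ of $\phi$, of the factors
\[
\frac{|\lambda_i-t|}{|\mu_j-t|}\ge\frac{|\lambda_i-t|}{|\lambda_i-t|+2|\mu_1|}.
\]
If $t\notin U_i$, then $|\lambda_i-t|\ge\varrho/2$ for large $k$, and the factor is bounded below by a positive constant. If $t\in U_i$, then by (b) it is at least a constant times $\eta\delta_i=e^{-2(h_i+\varepsilon)k}$. Hence
\[
\frac{|\phi(\lambda_i)|}{|\phi(\mu_j)|}\ge e^{-2(h_i+\varepsilon)kd_i-O(k)}.
\]
Comparing with \eqref{eq:small} and using $d_i\le k$, we find for large $k$ that
\begin{equation}\label{eq:count}
2h_id_i\ge c_ik-2\varepsilon k-O(1)\ge(c_i-3\varepsilon)k.
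\end{equation}

\subsection{Completion of the proof}

Let $\psi$ be obtained from $\phi$ by moving the zeros in $U_i$ to $\mu_i$, for every $i\in\cI$, and keeping the leading coefficient. If $\F=\R$, the discs are invariant under conjugation, so $\psi$ is real. At most $k$ zeros move, so \eqref{eq:growth} and \eqref{eq:move} give
\[
|\psi(\mu_j)|\ge e^{(r-3\varepsilon)k}\|\psi\|_K.
\]
By \eqref{eq:count}, $(\psi,k)$ witnesses the pair in \eqref{eq:outside}, which is a contradiction. Thus $\zeta$ is not accurate on the event of Lemma~\ref{lem:good}. This proves Theorem~\ref{thm:lower}. \qed

\begin{remark}
The hard matrices can be made to satisfy the hypothesis $|\lambda_1|>\dots>|\lambda_n|>0$ of \cite{zhao}. Fix $k,b,n$, and perturb $\lambda_{m+1},\dots,\lambda_n$ within $K$ by amounts tending to $0$. The repeated eigenvalues were needed only for \eqref{eq:tv} and for the outer inequality of \eqref{eq:norming}. The latter holds on a finite-dimensional space of polynomials. For each $G$ satisfying (c), it survives a small perturbation with an extra factor $2$, which is harmless if $\varepsilon$ is chosen slightly smaller. For the former, $\cM$ is equivalent to the tuple $(G^*\ell_s(\Lambda)G)_s$. Before the perturbation this equals $(G_s^*G_s+E_s)_s$, which for fixed $\Xi$ is a submersion at almost every $(G_s)_s$. The perturbed maps converge to it locally in $C^1$. By the implicit function theorem and a change of variables, their laws converge in total variation.
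\end{remark}

\section{Rates that cannot be attained II: non-normal matrices}\label{sec:nonnormal}

In this section, we show that the exponent $k^2$ depends on normality. Let $u_1,u_2$ be the first two Schur vectors of $A$, with the eigenvalues ordered by decreasing modulus. Under the assumptions of \cite[Theorem 3.3]{zhao}, the second column $z$ of subspace iteration satisfies $|u_2^*z|\to1$ and $|u_1^*z|=\Theta(|\lambda_2/\lambda_1|^k)$.

\begin{theorem}\label{thm:nonnormal}
Let $\F=\C$. There are $C$ and $k_0$, depending only on $\mu$, such that the following holds for $k\ge k_0$, $b\le e^k$ and $n\ge m+(k+1)^2(kb+2)$. There is a random diagonalizable $A\in\C^{n\times n}$, with eigenvalues $\mu_1,\dots,\mu_m$ and all others in $K$, and within $e^{-k}$ of a normal matrix in the $2$-norm, on which every $(k,b)$-algorithm satisfies
\[
\Pr\bigl(|u_1^*z|\ge e^{-Ck}|u_2^*z|\bigr)\ge1-e^{-k}.
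\]
\end{theorem}
\begin{proof}
Take $\Lambda$ from Section~\ref{sec:lower} with all $\tau_i=0$. Let $\tau$ be uniform on $[0,\delta_*]$, where $\delta_*=e^{-C_1k}$ and $C_1$ is a large constant. Put
\[
W=I+\tau e_2e_1^*,\qquad B=W\Lambda W^{-1},\qquad A=VBV^*,
\]
with $V$ Haar distributed. Then $B^a=\Lambda^a+\tau(\mu_1^a-\mu_2^a)e_2e_1^*$, and in particular $\|B-\Lambda\|_2\le e^{-k}$. The first two Schur vectors of $B$ are $(e_1+\tau e_2)/\sqrt{1+\tau^2}$ and $(e_2-\tau e_1)/\sqrt{1+\tau^2}$.

The differences $\Delta_{aa'}=\cM(B,G)_{aa'}-\cM(\Lambda,G)_{aa'}$ depend only on $y_1,y_2,\tau$. They satisfy $\Delta_{a'a}=\Delta_{aa'}^*$ and $\mathbb{E}\|\Delta_{aa'}\|_*\le q\delta_*e^{O(k)}$. On $\C$ the monomials $\bar t^at^{a'}$ are linearly independent. Write $\ell_s=\sum\gamma^s_{aa'}\bar t^at^{a'}$. By \eqref{eq:interp}, the Hermitian matrices $\Delta_s=\sum\gamma^s_{aa'}\Delta_{aa'}$ satisfy
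\[
\Delta_{aa'}=\sum_s\bar t_s^{\,a}t_s^{a'}\Delta_s.
\]
For $|\omega|=1$, the polynomial $\rho\mapsto\ell_s(\rho\omega)$ is bounded by $1$ on $[-1,1]$, so its coefficients are at most $e^{O(k)}$ in modulus. Taking Fourier coefficients in $\omega$ gives $|\gamma^s_{aa'}|\le e^{O(k)}$. By \eqref{eq:moments} and Lemma~\ref{lem:wishart}, replacing $\cM(B,G)$ with $\cM(\Lambda,G)$ changes the joint law of $(\tau,y_1,y_2,\xi,\cM)$ by at most $q\delta_*e^{O(k)}$. For large $C_1$ this is at most $\eta:=e^{-2k}$.

After this replacement, $\tau$ is independent of the three numbers
\[
\beta_0=y_1p(\mu_1),\qquad \beta_1=y_2p(\mu_2),\qquad \beta_2=y_1\bigl(p(\mu_1)-p(\mu_2)\bigr).
\]
The vector of Lemma~\ref{lem:sim} has $\zeta(1)=\beta_0$ and $\zeta(2)=\beta_1+\tau\beta_2$. Up to a common factor, its first two Schur coordinates are
\[
f(\tau)=\beta_0+\beta_1\tau+\beta_2\tau^2\qquad\text{and}\qquad\beta_1+\tau\beta_2-\tau\beta_0.
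\]
The second has modulus at most $L=|\beta_0|+|\beta_1|+|\beta_2|$, and we may assume $L>0$. With probability at least $1-4\eta$, each zero $t$ of $f$ has $|\tau-t|\ge\eta\delta_*$, and then $|\tau-t|/(1+|t|)\ge\eta\delta_*/3$. Also $L$ is at most the modulus of the leading coefficient of $f$ times $\prod_t(1+|t|)$. Hence $|f(\tau)|\ge(\eta\delta_*/3)^2L$. The theorem follows with $C=2C_1+5$, since $5\eta\le e^{-k}$ for large $k$.
\end{proof}

\section{The attainable region}\label{sec:region}

In this section, we compute $\cR$. Definition~\ref{def:region} is a weighted Chebyshev problem, and we solve it with standard tools of potential theory \cite{ransford,saff}.

For a compact $J\subseteq K$ of positive capacity, let $g_J$ be the Green function of the component $\Omega_J$ of $\widehat{\C}\setminus J$ that contains $\infty$. Put $w_i=\mu_i$ if $\F=\C$. If $\F=\R$, define $w_i$ by $\mu_i=(w_i+w_i^{-1})/2$ and $|w_i|>1$. In both cases,
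\[
g_K(\mu_j,\infty)=\log|w_j|,\qquad g_K(\mu_j,\mu_i)=\log\left|\frac{\bar w_iw_j-1}{w_i-w_j}\right|.
\]

\begin{theorem}\label{thm:region}
Let $(r,c)\ge0$ and put $\alpha_i=c_i/(2h_i)$. Then $(r,c)\in\cR$ if and only if
\begin{equation}\label{eq:green}
r+\sum_{i\in\cI}\alpha_i\,g_J(\mu_j,\mu_i)\le g_J(\mu_j,\infty)
\end{equation}
for every compact $J\subseteq K$ of positive capacity. For $\F=\R$, it is enough to test intervals $J$. For either field, it is enough to test $J=K$ if
\begin{equation}\label{eq:harnack}
\sum_{i\in\cI}\alpha_i\frac{|w_i|+1}{|w_i|-1}\le1.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:simplex}
Suppose that $\mu_1,\dots,\mu_j$ are positive, $(r,c)\ge0$, and $c_i=0$ for $i>j$. Then $(r,c)\in\cR$ if and only if
\[
r+\sum_{i<j}\frac{c_i}{2\arccosh\mu_i}\log\frac{w_iw_j-1}{w_i-w_j}\le\log w_j.
\]
In particular, the optimal constant for a single entry $i<j$ is
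\[
c_{ij}^*=2\arccosh\mu_i\,\log w_j\Big/\log\frac{w_iw_j-1}{w_i-w_j}.
\]
\end{corollary}
\begin{proof}
The inequality is \eqref{eq:green} for $J=K$, so it suffices to show that it implies \eqref{eq:harnack}. Let $a=\log w_i$ and $a'=\log w_j$, so that $a>a'>0$. Since $\coth$ is convex on $(0,\infty)$,
\[
\log\frac{w_iw_j-1}{w_i-w_j}=\int_{(a-a')/2}^{(a+a')/2}\coth s\,ds\ge a'\coth\frac a2=\frac{w_i+1}{w_i-1}\log w_j.\qedhere
\]
\end{proof}

For example, let $m=j=2$ and $(\mu_1,\mu_2)=(5/3,5/4)$. With $|\lambda_3|=1$, the rates in \eqref{eq:zhao} are $0.8^k$ for the angle and $0.48^k$ for the entry. The region $\cR$ is given by
\[
r+\frac{\log5}{2\log3}\,c_1\le\log2\quad(\F=\R),\qquad\qquad r+\frac{\log(13/5)}{2\log3}\,c_1\le\log\frac54\quad(\F=\C).
\]
So $c_{12}^*=0.946\ldots$ over $\R$ and $c_{12}^*=0.513\ldots$ over $\C$. Over $\R$, one can keep the angle $0.8^k$ and still reduce the entry to $e^{-0.64k^2}$. Over $\C$, every $c_1>0$ forces a slower rate for the angle. For $(\mu_1,\mu_2)=(1+4\gamma,1+\gamma)$ and $\gamma\to0$, the corollary gives $c_{12}^*\sim8\gamma/\log3$ over $\R$ and $c_{12}^*\sim4\sqrt2\,\gamma^{3/2}/\log(5/3)$ over $\C$.

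We turn to the proof of Theorem~\ref{thm:region}. Write $|\alpha|=\sum_{i\in\cI}\alpha_i$.

\subsection{Necessity}

Let $(\psi,d)$ be a witness and $d_i=\ord_{\mu_i}\psi$. The function
\[
\log\frac{|\psi|}{\|\psi\|_K}-d\,g_J(\cdot,\infty)+\sum_{i\in\cI}d_i\,g_J(\cdot,\mu_i)
\]
extends to a subharmonic function on $\Omega_J$ that is bounded above. Its upper limit is at most $0$ quasi-everywhere on the boundary. By the extended maximum principle, it is at most $0$ at $\mu_j$. This gives \eqref{eq:green} on $\cR_0$, and hence on $\cR$.

\subsection{From measures to witnesses}

\begin{lemma}\label{lem:discrete}
Let $\nu\ge0$ be a measure on $K$ of mass $1-|\alpha|$, let $u_0\in\R$, and put
\[
u(t)=u_0+\sum_{i\in\cI}\alpha_i\log|t-\mu_i|+\int\log|t-s|\,d\nu(s).
\]
If $u\le0$ on $K$ and $u(\mu_j)\ge r$, then $(r,c)\in\cR$.
\end{lemma}
\begin{proof}
Let $\psi_d\in\F[t]$ be monic, with $\lfloor\alpha_id\rfloor$ zeros at each $\mu_i$ and $\lfloor(1-|\alpha|)d\rfloor$ zeros in $K$. Choose the latter so that their counting measure, divided by $d$, converges weakly to $\nu$. Then $d^{-1}\log|\psi_d(\mu_j)|\to u(\mu_j)-u_0$. The principle of descent \cite[Section I.6]{saff}, applied at points where $|\psi_d|$ is largest on $K$, gives $\limsup d^{-1}\log\|\psi_d\|_K\le-u_0$. So the $(\psi_d,d)$ witness pairs that tend to $(r,c)$.
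\end{proof}

\subsection{Completion of the proof}

First assume \eqref{eq:harnack}, and \eqref{eq:green} for $J=K$. Let $\nu_\infty$ and $\nu_i$ be the harmonic measures of $\Omega_K$ at $\infty$ and at $\mu_i$. Harnack's inequality gives $\nu_i\le\frac{|w_i|+1}{|w_i|-1}\nu_\infty$, so $\nu=\nu_\infty-\sum\alpha_i\nu_i\ge0$. Extend the Green functions by $0$ on $K$. Up to additive constants,
\[
\int\log|t-s|\,d\nu_\infty(s)=g_K(t,\infty),\qquad \int\log|t-s|\,d\nu_i(s)=\log|t-\mu_i|+g_K(t,\mu_i).
\]
Hence Lemma~\ref{lem:discrete} applies with $u=g_K(\cdot,\infty)-\sum\alpha_ig_K(\cdot,\mu_i)$.

Now assume \eqref{eq:green} for all $J$, or for all intervals if $\F=\R$. For $J=[0,s]$ and $s\to0$, each Green function in \eqref{eq:green} is $\log(1/s)+O(1)$, so $|\alpha|\le1$. Since $\cR$ is closed, we may scale $(r,c)$ down slightly and assume $|\alpha|<1$. Consider on $K$ the continuous external field
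\[
Q(t)=-\frac1{1-|\alpha|}\sum_{i\in\cI}\alpha_i\log|t-\mu_i|.
\]
By \cite[Theorem I.1.3]{saff}, there are a probability measure $\nu_Q$ on $K$, whose support $J$ has positive capacity, and a constant $F_Q$ with the following property: $Q(t)-\int\log|t-s|\,d\nu_Q(s)$ is at least $F_Q$ quasi-everywhere on $K$, and at most $F_Q$ on $J$. If $\F=\R$, then $Q$ is convex, so $J$ is an interval \cite[Section IV.1]{saff}.

Take $\nu=(1-|\alpha|)\nu_Q$ and $u_0=(1-|\alpha|)F_Q$. Then $u\le0$ quasi-everywhere on $K$, and $u\ge0$ on $J$. The set $K$ is non-thin at each of its points, also after removing a polar set. So $u\le0$ on all of $K$, and $u=0$ on $J$. By the continuity principle, $u$ is continuous near $J$. Therefore $u-g_J(\cdot,\infty)+\sum\alpha_ig_J(\cdot,\mu_i)$ is bounded and harmonic on $\Omega_J$, with boundary values $0$ quasi-everywhere, and so it vanishes. Now \eqref{eq:green} gives $u(\mu_j)\ge r$, and Lemma~\ref{lem:discrete} applies. \qed

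\section{Conclusion}\label{sec:conclusion}

For real symmetric and complex normal matrices with separated dominant eigenvalues, the Rayleigh--Ritz rate $|\lambda_{m+1}^2/(\lambda_i\lambda_j)|^k$ can be improved to $e^{-c_ik^2}$. In high dimension it cannot be improved further. Apart from boundary points, the possible constants, together with the rate of the vector itself, are exactly those in $\cR$. They are reached from a single Krylov sequence, and neither adaptivity nor blocks of subexponential width enlarge the region. Over $\C$, the improvement is lost under an exponentially small departure from normality.

These are statements about exact arithmetic, with $\mu$ fixed and $k\to\infty$. We make no claim about the numerical stability of Algorithm~\ref{alg:filter}, or about the effect of allowing products with $A^*$ when $\F=\C$.

\appendix

\section{Proof of Lemma \ref{lem:ritz}}\label{app:ritz}

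We may assume $V=I$. Let $L_1,\dots,L_m$ be the Lagrange polynomials for the nodes $|\lambda_1|^2,\dots,|\lambda_m|^2$. These nodes are separated uniformly over $\cA_n(\delta_0)$, so the $L_i$ are bounded on $[0,1]$ in terms of $\mu$. The vectors
\[
\Phi(:,i)=\frac{L_i(\Lambda^*\Lambda)\,T_{k'}(2\Lambda^*\Lambda-I)\,x}{x(i)\,T_{k'}(2|\lambda_i|^2-1)},\qquad i\in[m],
\]
lie in the range of $Y$, and $\Phi=\begin{bmatrix}I_m\\H\end{bmatrix}$. So $Y$ has full rank and $\Phi$ is a basis of its range, of the form used in \cite[Section 4]{zhao}. Since $2k'\ge k-2m$ and $T_{k'}(2|\lambda_i|^2-1)=\cosh(2k'h(\lambda_i))$, there is $C'=C'(\mu)$ with
\[
\|H(:,i)\|_2\le\epsilon_i:=C'\sigma^{-1}e^{-kh(\lambda_i)}.
\]
Write $\Lambda=\diag(\Lambda_m,\Lambda^\perp)$. The $\theta_i$ are the eigenvalues of
\[
(\Phi^*\Phi)^{-1}\Phi^*\Lambda\Phi=\Lambda_m+H^*(I+HH^*)^{-1}(\Lambda^\perp H-H\Lambda_m).
\]
The entry $(i,l)$ of the second term has modulus at most $(1+|\lambda_1|)\epsilon_i\epsilon_l$. Conjugation by $\diag(\epsilon_1,\dots,\epsilon_m)$ multiplies this entry by $\epsilon_i/\epsilon_l$. The $i$-th Gershgorin disc then lies in the disc with centre $\lambda_i$ and radius $m(1+|\lambda_1|)\epsilon_i^2\le C\sigma^{-2}e^{-2kh(\lambda_i)}$. These radii are at most $\delta_0/2$, while the moduli $|\lambda_i|$ differ by at least $2\delta_0$. Hence each disc contains exactly one eigenvalue, and the order by modulus is preserved. \qed

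\section{Proof of Lemma \ref{lem:sim}}\label{app:sim}

We run the algorithm while sampling $V$ only where it is needed. Keep two matrices $P$ and $\hat P$ with equally many orthonormal columns, initially none, that record the relation $V\hat P=P$. Given the history, $V$ is uniformly distributed subject to this relation.

To evaluate $V^*x$, let $u=(I-PP^*)x$. If $u\ne0$, then $V^*u/\|u\|_2$ is conditionally uniform on the unit sphere orthogonal to $\hat P$. We sample it by normalizing $(I-\hat P\hat P^*)g$, where $g$ is a column of $G$ reserved for this evaluation. We append the sample to $\hat P$ and $u/\|u\|_2$ to $P$. In either case we then return $\hat PP^*x$. To evaluate $Vy$, we proceed in the same way with $P$ and $\hat P$ exchanged, and take the new Gaussian vector from the seed $\xi$. Each step samples from the correct conditional law, and leaves $V$ uniform subject to the enlarged relation. The seed $\xi$ also contains the seed of the algorithm.

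In round $s$, we first evaluate $V^*$ on all columns of $X_s$, then multiply the results by $B$, and then evaluate $V$ on them. After round $k$, we evaluate $\zeta=V^*z$. This gives $\zeta$ the required law, and it uses at most $kb+1=q$ columns of $G$.

Represent each column of $\hat P$ by coefficients $p_a\in\F^q$ in an expression $\sum_aB^aGp_a$. Evaluating $V^*$ does not increase the largest power of $B$ that occurs, and the multiplication increases it by at most $1$. So only powers $a\le s$ occur after round $s$. Inner products between vectors with powers $a\le k$ are determined by their coefficients and by $\cM(B,G)$. The procedure needs nothing else about $B$ or $G$. Hence $P$, the answers given to the algorithm, and the coefficients of $\zeta$ are measurable functions of $(\cM,\xi)$ that do not depend on $B$. On inputs where the procedure is undefined, we set all $p_a=0$. \qed

\end{document}
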